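## DENSITY ESTIMATION WITH RANKED HAAR SERIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Haar series density estimator on the $d$-dimensional unit cube is obtained by ranking the empirical coefficients. It has no smoothing factor. Suppose the Haar blocks of the density $f$ decay geometrically in $L_1$. Then the mean integrated absolute error is at most a constant times the sum of $n^{-1/2}$ and the minimax risk over the densities whose blocks are majorized by those of $f$. The constant depends only on $d$ and the decay bound. This yields the exact minimax rate for the mixed Lipschitz classes $\mathrm{Lip}(\alpha,p)$ with $1\le p\le2$ and $0<\alpha<1/p$. For $d\ge2$ and $p<2$ the rate changes form at $\alpha=1/p-1/2$, and no linear estimator attains it.

*Keywords:* Haar series, term selection, mean integrated absolute error, majorization, mixed smoothness, minimax rate.

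### 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $Q=[0,1)^d$. For $d=1$, Engel (1990, Theorem 3) studied the empirical Haar series cut off after about $n^{1/(2\alpha+1)}$ terms. He showed that its mean integrated absolute error is $O(n^{-\alpha/(2\alpha+1)})$ if $f\in\mathrm{Lip}(\alpha,1)$, and hence $O(n^{-1/3})$ if $f$ has bounded variation. The exponent cannot be improved over the whole class, and later work has removed the need to know $\alpha$ (see Section 4).

We replace this rate by an explicit functional $\Psi_n(f)$ of the individual density, in any dimension. A single estimator has an error bound in terms of $\Psi_n(f)$ (Theorem 1), which contains Engel's rates when $d=1$. The main result (Theorem 2) supplies a matching lower bound. If the Haar blocks of $f$ decay geometrically in $L_1$, no estimator has maximal risk of smaller order than $\Psi_n(f)$ on the densities whose blocks are majorized by those of $f$. Our estimator is therefore minimax, up to a constant and a term $n^{-1/2}$, on every class that is closed under this majorization and satisfies a uniform decay bound. The densities need not be bounded or square integrable.

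As an application we find the minimax rates for the mixed classes $\mathrm{Lip}(\alpha,p)$, $1\le p\le2$, $0<\alpha<1/p$ (Theorem 3). For $p=1$ and $d\ge2$ the rate is $n^{-\alpha/(2\alpha+1)}$ multiplied by

$$
\begin{cases}
(\log n)^{(d-1)/2}, & 1/2<\alpha<1,\\
(\log n)^{(d-1)/2}(\log\log n)^{3/4}, & \alpha=1/2,\\
(\log n)^{(d-1)/(2\alpha+1)}(\log\log n)^{\alpha/(2\alpha+1)}, & 0<\alpha<1/2.
\end{cases}
$$

For the best linear estimator the factor is $(\log n)^{(d-1)(\alpha+1)/(2\alpha+1)}$, which is of larger order (Theorem 4). Term selection, which Engel mentions in a closing remark, thus improves the rate on these classes.

Section 2 contains the facts on Haar expansions that we need. The risk bounds are proved in Section 3. Section 4 compares them with linear estimators and with earlier work.

The estimator is defined as follows. In one variable, the Haar function of level $-1$ is the constant $1$. A Haar function of level $j\ge0$ equals $1$ on the left half of a dyadic interval of length $2^{-j}$, $-1$ on the right half, and $0$ elsewhere. A *shape* is a vector $s\in\{-1,0,1,\dots\}^d$ other than $(-1,\dots,-1)$. Put

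$$
|s|=\sum_{i=1}^d\max(s_i,0),\qquad D_s=2^{|s|},\qquad \sigma_s=\sqrt{D_s/n},\qquad \ell_{sk}=\sqrt{\log(eD_s/k)}.
$$

There are $D_s$ products $h_{s\nu}$ of Haar functions with levels $s_1,\dots,s_d$. Their supports $R_{s\nu}$ partition $Q$ into boxes of volume $1/D_s$. Let

$$
N_{s\nu}=\#\{i:X_i\in R_{s\nu}\},\qquad S_{s\nu}=\sum_{i=1}^n h_{s\nu}(X_i),\qquad T_{s\nu}=\frac{|S_{s\nu}|}{\sqrt{N_{s\nu}+n/D_s}}.
$$

Within each shape, rank the $T_{s\nu}$ in decreasing order, breaking ties by index. Keep the term of rank $k$ if its statistic exceeds $8\ell_{sk}$, and set

$$
\tilde f_n=1+\sum_{(s,\nu)\ \mathrm{kept}}\frac{D_s}{n}S_{s\nu}h_{s\nu}.
$$

A kept term has rank at most $n$ and $T_{s\nu}\le\sqrt n$. This bounds $D_s$, so the sum is finite.

### 2. Haar–Fourier series on the unit cube

The *block* of shape $s$ of a function $f\in L_1(Q)$ is

$$
f_s=D_s\sum_\nu\Big(\int fh_{s\nu}\Big)h_{s\nu}.
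$$

The number of shapes with $|s|=j$ is of order $(j+1)^{d-1}$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$.

**Definition 1.** For $\eta\in(0,1)^d$ and nonempty $I\subset\{1,\dots,d\}$, let $\Delta_\eta^I$ be the product over $i\in I$ of the first differences with step $\eta_i$ in the variable $x_i$. The class $\mathrm{Lip}_d(\alpha,p,L)$ consists of the densities with

$$
\|\Delta_\eta^If\|_p\le L\prod_{i\in I}\eta_i^\alpha\qquad\text{for all }\eta,I.
$$

The norm is taken over the points at which the difference is defined.

For $d=1$ these are the balls of the classes used by Engel. The following relation to Haar blocks is standard.

**Proposition 1.** *Let $1\le p<\infty$.*

(i) *If $f\in\mathrm{Lip}_d(\alpha,p,L)$, then $\|f_s\|_p\le L2^{-\alpha|s|}$ for all $s$.*

(ii) *If $0<\alpha<1/p$ and a density satisfies $\|f_s\|_p\le\delta2^{-\alpha|s|}$ for all $s$, then $f\in\mathrm{Lip}_d(\alpha,p,C\delta)$, where $C=C(d,\alpha,p)$.*

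**Proof.** (i) Take $I=\{i:s_i\ge0\}$ and $\eta_i=2^{-s_i-1}$ for $i\in I$. Up to sign, $\int fh_{s\nu}$ is the integral of $\Delta_\eta^If$ over a sub-box of $R_{s\nu}$. Apply Hölder's inequality and sum over $\nu$.

(ii) A step function $g$ on intervals of length $l$ satisfies $\|\Delta_\eta g\|_p\le2\min(1,\eta/l)^{1/p}\|g\|_p$. Hence

$$
\|\Delta_\eta^If_s\|_p\le C\delta2^{-\alpha|s|}\prod_{i\in I}\min(1,2^{s_i}\eta_i)^{1/p}.
$$

Sum over $s$, using $\sum_{j\ge-1}2^{-\alpha j}\min(1,2^j\eta)^{1/p}\le C\eta^\alpha$. $\square$

The next inequality, also known, lets us combine the errors of different blocks.

**Proposition 2.** *If $g\in L_1(Q)$ and $\int g=0$, then $\|g\|_1\le C_d\int(\sum_sg_s^2)^{1/2}$.*

**Proof.** By Davis (1970), $E|\sum d_j|\le CE(\sum|d_j|^2)^{1/2}$ for every finite sequence of real martingale differences, the initial term included. The same holds for differences in Euclidean space, with a constant independent of the dimension. To see this, take scalar products with an independent standard normal vector, average over that vector, and apply Jensen's inequality on the right.

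The Haar levels in one variable are martingale differences. Apply the inequality in the first variable, then in the second variable to the vector of levels just obtained, and so on. This gives the required bound for the sum of the blocks with $\max_is_i<j$. That sum is the average of $g$ over cubes of side $2^{-j}$, and it tends to $g$ in $L_1$. $\square$

For a density $f$, let $f^*(x)$ be the supremum of the averages of $f$ over the dyadic boxes containing $x$. Each average is $1$ plus a finite sum of blocks. Therefore

$$
1\le\int\sqrt{f^*}\le\Big(1+\sum_s\|f_s\|_1\Big)^{1/2}. \tag{1}
$$

If $d=1$, Doob's inequality $|\{f^*>x\}|\le1/x$ gives $\int\sqrt{f^*}\le2$ for every density.

**Definition 2.** Let $A_s(k;f)$ be the sum of the $k$ largest of the $D_s$ values that $|f_s|$ takes on the boxes $R_{s\nu}$. Let $\mathcal O(f)$ be the set of densities $g$ with $A_s(k;g)\le A_s(k;f)$ for all $s$ and $k$. A class $\mathcal F$ of densities is *closed under majorization* if $\mathcal O(f)\subset\mathcal F$ for every $f\in\mathcal F$.

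We use a weighted form of the Hardy–Littlewood–Pólya inequality.

**Proposition 3.** *Let $y_1\ge\dots\ge y_D\ge0$, and let $r_\nu\ge0$, $v_\nu\ge1$ for $1\le\nu\le D$. Suppose that for every nonempty index set $I$,*

$$
\sum_{\nu\in I}v_\nu r_\nu\le\sum_{k\le k_I}y_k,\qquad k_I=\min\Big(D,\Big\lfloor\sum_{\nu\in I}v_\nu\Big\rfloor\Big).
$$

*Then $\sum v_\nu\Phi(r_\nu)\le\sum\Phi(y_k)$ for every nondecreasing convex $\Phi$ with $\Phi(0)=0$.*

**Proof.** For $a\ge0$ take $I=\{\nu:r_\nu>a\}$. Then

$$
\sum_\nu v_\nu(r_\nu-a)_+\le\sum_{k\le k_I}(y_k-a)\le\sum_k(y_k-a)_+.
$$

Every such $\Phi$ is a positive mixture of the functions $(\,\cdot-a)_+$. $\square$

Taking $v_\nu=1$ shows that $\|g_s\|_p\le\|f_s\|_p$ for $g\in\mathcal O(f)$ and $p\ge1$. Any class defined by upper bounds on nondecreasing functionals of these block norms is therefore closed under majorization.

### 3. Haar series density estimation

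Let $\varphi(x)=x^2/(1+x)$ for $x\ge0$. This function is increasing and convex, and

$$
\varphi(x)\le x^p\quad(1\le p\le2),\qquad \varphi(ax)\le\max(1,a^2)\varphi(x)\quad(a\ge0). \tag{2}
$$

For each shape put $Y_s(0)=0$ and

$$
Y_s(k)=\min\{A_s(k;f),\ \sigma_sk\ell_{sk}\},\qquad y_{sk}=Y_s(k)-Y_s(k-1),\qquad1\le k\le D_s.
$$

The sequence $(y_{sk})_k$ describes the part of the block that can be hidden in the sampling noise. Define

$$
\Psi_n(f)=\inf\Big\{u>0:\ \sum_s\frac1{D_s}\sum_{k=1}^{D_s}\varphi(y_{sk}/u)\le1\Big\}, \tag{3}
$$

with $\inf\emptyset=\infty$.

Both terms in the minimum are nondecreasing and concave in $k$. Hence $y_{sk}$ is nonnegative and nonincreasing in $k$. Together with Proposition 3 this gives

$$
y_{sk}\le\sigma_s\ell_{sk},\qquad \frac1{D_s}\sum_ky_{sk}^p\le\|f_s\|_p^p\quad(p\ge1). \tag{4}
$$

Proposition 3 also gives $\Psi_n(g)\le\Psi_n(f)$ for $g\in\mathcal O(f)$. Since $\varphi(x)\le x$,

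$$
\Psi_n(f)\le\sum_s\min(\|f_s\|_1,\sigma_s). \tag{5}
$$

We first bound the error within one block. Write $\tilde f_{n,s}$ for the block of $\tilde f_n$ of shape $s$.

**Lemma 1.** *Suppose $V=\sqrt{f^*}$ is finite a.e. There is an absolute constant $C$ such that for every shape $s$ and every $u>0$,*

$$
E\int V\varphi\Big(\frac{|\tilde f_{n,s}-f_s|}{uV}\Big)\le\frac C{D_s}\sum_k\varphi(y_{sk}/u)+\frac{C}{nu^2D_s^{3/2}}.
$$

**Proof.** We omit the index $s$ from the notation where possible. Put $n_0=n/D$ and

$$
\mu_\nu=EN_\nu,\quad\theta_\nu=ES_\nu,\quad w_\nu=\max(n_0,\mu_\nu),\quad v_\nu=\sqrt{w_\nu/n_0},\quad z_\nu=|\theta_\nu|/\sqrt{w_\nu}.
$$

Then $|\theta_\nu|\le\mu_\nu$ and $\sum v_\nu^2\le2D$. On $R_\nu$ we have $1\le v_\nu\le V$, $|f_s|=\sigma v_\nu z_\nu$ and $|\tilde f_{n,s}-f_s|=\sigma v_\nu\varepsilon_\nu$, where

$$
\varepsilon_\nu=|S_\nu1\{\nu\text{ kept}\}-\theta_\nu|/\sqrt{w_\nu}.
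$$

Let $\Phi(x)=\varphi(\sigma x/u)$. The function $v\varphi(x/v)$ is nonincreasing in $v$, and $\Phi(1)\le D/(nu^2)$. It therefore suffices to prove

$$
E\sum_\nu v_\nu\Phi(\varepsilon_\nu)\le C\sum_k\varphi(y_k/u)+C\Phi(1)D^{-3/2}. \tag{6}
$$

We shall use three consequences of (2):

- $\Phi(x_1+x_2+x_3)\le9\sum\Phi(x_i)$.
- If $Z\ge0$ and $EZ^2\le ax^2$, then $E\Phi(Z)\le(1+a)\Phi(x)$.
- $x^2\Phi(1)\le\Phi(x)$ for $0\le x\le1$.

*Discarded terms.* Let $t_\nu=\ell_k\ge1$, where $k$ is the rank of $\nu$. Put

$$
\xi_\nu=(|S_\nu-\theta_\nu|+|N_\nu-\mu_\nu|)/\sqrt{w_\nu},
$$

so that $E\xi_\nu^2\le4$. Suppose $\nu$ is discarded. If $N_\nu\le2w_\nu$, then $|S_\nu|\le8t_\nu\sqrt{3w_\nu}$, and so $z_\nu\le\xi_\nu+14t_\nu$. If $N_\nu>2w_\nu$, then $|\theta_\nu|\le N_\nu-\mu_\nu$, and so $z_\nu\le\xi_\nu$. In both cases

$$
\varepsilon_\nu=z_\nu\le(z_\nu\wedge\xi_\nu)+14(z_\nu\wedge t_\nu).
$$

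Moreover, $E\Phi(z_\nu\wedge\xi_\nu)\le5\Phi(z_\nu\wedge1)$.

*Kept terms.* Here $\varepsilon_\nu\le\xi_\nu$, and $E\Phi(\xi_\nu)\le5\Phi(1)$. This suffices when $z_\nu\ge1$.

To treat $z_\nu<1$, define for all indices $\beta_\nu=\theta_\nu/\mu_\nu$ and $\zeta_\nu=|S_\nu-N_\nu\beta_\nu|/\sqrt{N_\nu}$, with $0/0=0$. Given the vector of counts $\mathbf N$, the $S_\nu$ are independent, and $S_\nu$ is a sum of $N_\nu$ independent signs of mean $\beta_\nu$. Hoeffding's inequality gives

$$
P(\zeta_\nu>x\mid\mathbf N)\le2e^{-x^2/2}. \tag{7}
$$

Let $k^*$ be the largest kept rank, with $k^*=0$ if nothing is kept, and put $\ell_0=\infty$. A kept term has $N_\nu\ge2$. It also has either $|S_\nu|\le2N_\nu|\beta_\nu|$ or $|S_\nu|\le2\zeta_\nu\sqrt{N_\nu}$. In the second case $\zeta_\nu\ge T_\nu/2>4\ell_{k^*}$. Thus, for a kept term,

$$
\varepsilon_\nu\le z_\nu+\frac{2N_\nu|\beta_\nu|}{\sqrt{w_\nu}}1\{N_\nu\ge2\}+2\zeta_\nu\sqrt{N_\nu/w_\nu}\,1\{\zeta_\nu>4\ell_{k^*}\}.
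$$

Since

$$
EN_\nu^21\{N_\nu\ge2\}\le2EN_\nu(N_\nu-1)\le2\mu_\nu^2, \tag{8}
$$

the middle term has second moment at most $8z_\nu^2$. Collecting the bounds for discarded and kept terms, we get

$$
E\sum v_\nu\Phi(\varepsilon_\nu)\le CE\sum v_\nu\Phi(z_\nu\wedge t_\nu)+C\Phi(1)E\sum v_\nu\Big(1+\frac{N_\nu}{w_\nu}\Big)\zeta_\nu^21\{\zeta_\nu>4\ell_{k^*}\}. \tag{9}
$$

*The last sum in (9).* Call $\nu$ *visible* if $N_\nu|\beta_\nu|>\sqrt{N_\nu+n_0}$. The number $H$ of visible indices is a function of $\mathbf N$. A visible index has $N_\nu\beta_\nu^2>1$, $N_\nu\ge2$ and $N_\nu^2\beta_\nu^2>n_0$. By Markov's inequality and (8), the probability of this is at most $\min(1,\theta_\nu^2/\mu_\nu,2\theta_\nu^2/n_0)\le2(z_\nu\wedge1)^2$. Hence

$$
\Phi(1)EH\le2\sum\Phi(z_\nu\wedge1). \tag{10}
$$

An index that is not visible has $T_\nu\le1+\zeta_\nu$. The first $k^*$ statistics all exceed $8\ell_{k^*}$. So $k^*>2H$ implies the event $B$ that, for some $1\le k\le D$, at least $j_k=\lceil k/2\rceil$ of the $\zeta_\nu$ exceed $4\ell_k$. By (7), conditional independence and $\binom D{j_k}\le(2eD/k)^{j_k}$,

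$$
P(B\mid\mathbf N)\le\sum_{k=1}^D\Big[4\Big(\frac k{eD}\Big)^7\Big]^{j_k}\le\sum_{k=1}^D\Big(\frac k{eD}\Big)^{5j_k}\le D^{-5}\sum_{k\ge1}k^5e^{-5j_k}\le CD^{-5}.
$$

On $B$ we use the Cauchy–Schwarz inequality. Off $B$ we have $k^*\le\min(2H,D)$, and we use the bound $E(\zeta_\nu^21\{\zeta_\nu>x\}\mid\mathbf N)\le Ce^{-x^2/16}$, which follows from (7). This gives

$$
E\big(\zeta_\nu^21\{\zeta_\nu>4\ell_{k^*}\}\mid\mathbf N\big)\le C(D^{-5/2}+H/D).
$$

For every sample, $\sum v_\nu(1+N_\nu/w_\nu)\le\sum v_\nu^2+n/n_0\le3D$. The last term of (9) is therefore at most $C\Phi(1)(D^{-3/2}+EH)$. By (10), the part containing $EH$ is absorbed by the first term of (9).

*The first sum in (9).* Fix the sample and put $r_\nu=z_\nu\wedge t_\nu$. For nonempty $I$ let $k=k_I$ be as in Proposition 3. Since $\sum_\nu v_\nu\le2D$, we have $|I|\le k$ and $\sum_Iv_\nu\le2k$. First,

$$
\sigma\sum_Iv_\nu r_\nu\le\sigma\sum_Iv_\nu z_\nu\le A_s(k;f).
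$$

Next, the $t_\nu$ are a permutation of $\ell_1,\dots,\ell_D$. The inequality $\ell_j>2\ell_k$ means $j/D<\eta$, where $\eta=e(k/(eD))^4\le e^{-3}(k/D)^2$. Thus

$$
\sum_\nu t_\nu^21\{t_\nu>2\ell_k\}\le D\int_0^\eta\log(e/x)\,dx=D\eta(1+4\ell_k^2)\le5D\eta\ell_k^2.
$$

By the Cauchy–Schwarz inequality,

$$
\sum_Iv_\nu r_\nu\le\sum_Iv_\nu t_\nu\le4k\ell_k+(10D^2\eta\ell_k^2)^{1/2}\le5k\ell_k.
$$

Consequently $\sum_Iv_\nu\sigma r_\nu/5\le Y(k)$. Proposition 3 and (2) now give $\sum v_\nu\Phi(r_\nu)\le25\sum\varphi(y_k/u)$, which proves (6). $\square$

**Theorem 1.** *For every density $f$ on $Q$ and every $n\ge1$,*

$$
E\|\tilde f_n-f\|_1\le C_d\big(\Psi_n(f)+n^{-1/2}\big)\int\sqrt{f^*}.
$$

**Proof.** Assume the right side is finite, and put $u=\Psi_n(f)+n^{-1/2}$ and $V=\sqrt{f^*}$. For finitely many $x_s\ge0$ with $x=(\sum x_s^2)^{1/2}$ we have $\sum\varphi(x_s)\ge x^2/(1+x)\ge x-1$. Passing to the limit, we obtain

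$$
\Big(\sum_s(\tilde f_{n,s}-f_s)^2\Big)^{1/2}\le uV+u\sum_sV\varphi\Big(\frac{|\tilde f_{n,s}-f_s|}{uV}\Big).
$$

Proposition 2, Lemma 1 and (3) give

$$
E\|\tilde f_n-f\|_1\le C_du\Big(\int V+1+\frac1{nu^2}\sum_sD_s^{-3/2}\Big).
$$

The series converges, $nu^2\ge1$, and $\int V\ge1$. $\square$

For $d=1$, Theorem 1, (5) and Proposition 1 bound the error on $\mathrm{Lip}_1(\alpha,1,L)$ by

$$
C\sum_{j\ge0}\min(L2^{-\alpha j},\sqrt{2^j/n})+Cn^{-1/2}=O(n^{-\alpha/(2\alpha+1)}).
$$

These are Engel's rates, obtained for all $0<\alpha\le1$ by one estimator.

We turn to optimality. Write

$$
R_n(\mathcal F)=\inf_{\hat f}\sup_{g\in\mathcal F}E_g\|\hat f-g\|_1,
$$

where the infimum is over all estimators. We assume that, for some $L,\gamma>0$,

$$
\|f_s\|_1\le L2^{-\gamma|s|}\qquad\text{for all }s. \tag{11}
$$

**Lemma 2.** *If a density $f$ satisfies* (11), *then $R_n(\mathcal O(f))\ge c\Psi_n(f)$ for all $n\ge1$, where $c=c(d,\gamma,L)$.*

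**Proof.** We may assume $u=\Psi_n(f)>0$. By (5) and (11), $u\le C$. By dominated convergence the sum in (3) is continuous in its argument, so it equals $1$ at $u$.

Let $J\ge0$ be the least integer with $\sum_{|s|>J}L2^{-\gamma|s|}\le u/2$. By (2) and (4), the shapes with $|s|\le J$ contribute at least $1/2$ to the sum in (3). Only these shapes are used below. Since $J\le C\log(2+1/u)$,

$$
u\cdot\#\{s:|s|\le J\}\le C_1(d,\gamma,L). \tag{12}
$$

*Flattening.* Fix a shape and omit its index. Let $y'_k$ be the increments of $\min\{Y(k),2uk\}$. They are nonincreasing, and $0\le y'_k\le\min(2u,\sigma\ell_k)$. We claim that

$$
\sum_k(y_k')^2\ge u^2\sum_k\varphi(y_k/u). \tag{13}
$$

Jensen's inequality gives $\varphi(Y(D)/(Du))\le1$, so $Y(D)<2uD$. Let $k_0\ge1$ be the first index with $Y(k_0)\le2uk_0$. For $k>k_0$ we have $y'_k=y_k$, and $y_k^2\ge u^2\varphi(y_k/u)$. The same holds at $k=1$ if $k_0=1$. If $k_0\ge2$, then

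$$
\sum_{k\le k_0}(y_k')^2\ge4u^2(k_0-1)\ge uY(k_0)\ge u^2\sum_{k\le k_0}\varphi(y_k/u).
$$

This proves (13).

*A random density.* Put $j^*=\max(|s|-4,0)$. For $0\le j\le j^*$ form $2^j$ groups, each of $b_j=\lfloor(D/2^j)^{1/2}\rfloor$ boxes, with all groups disjoint. There are enough boxes: this is clear for $|s|<4$, and otherwise $\sum_j2^jb_j\le D\sum_{l\ge4}2^{-l/2}<D$. Assign boxes to groups by a uniform random permutation.

Let $\delta=\min(1/4,1/(4C_1))$. In each group of index $j$, choose a box $\nu$ and a sign uniformly at random, and take the function $\pm\delta y'_{2^j}h_{s\nu}$. Let $G_s$ be the sum over the groups, and let $G=\sum_{|s|\le J}G_s$. All random choices are independent.

By (12), $\sum_s\|G_s\|_\infty\le1/2$. The $k$th largest value of $|G_s|$ is at most $\delta y'_{\lceil k/2\rceil}$, so $A_s(k;G)\le2\delta Y_s(k)\le A_s(k;f)$. Hence $1+G\in\mathcal O(f)$.

By monotonicity,

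$$
\sum_{j\le j^*}2^j(y'_{2^j})^2\ge\sum_{k\le2^{j^*}}(y'_k)^2\ge\frac1{16}\sum_{k\le D}(y'_k)^2.
$$

By (13), the nonrandom number $\tau^2=\|G\|_2^2$ therefore satisfies $\tau^2\ge\delta^2u^2/32$.

For fixed $x$, the variables $G_s(x)$ are independent, symmetric and bounded by $2\delta u$. Because of the random permutations, their variances add up to $\tau^2$. Thus

$$
EG(x)^4\le3\tau^4+4\delta^2u^2\tau^2\le131\tau^4. \tag{14}
$$

*The Bayes risk.* Draw the sample from $1+G$, and let $\bar G=E(G\mid X_1,\dots,X_n)$. Consider one group, with $b=b_j$ boxes and height $a=\delta y'_{2^j}$. Condition on the permutations and on the choices in all other groups. The remaining component is uniform on $2b$ functions whose mutual $L_2$ distances are at least $a\sqrt{2/D}$.

Deleting this component leaves a density $g_0\ge1/2$. Since $D/2^j\le(2b)^2$,

$$
a^2/\sigma^2\le\delta^2\log(eD/2^j)\le4\delta^2\log(2b).
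$$

Under $g_0$, each of the $2b$ likelihood ratios of the sample therefore has second moment at most

$$
(1+2a^2/D)^n\le\exp(2a^2/\sigma^2)\le(2b)^{1/2}.
$$

By the Cauchy–Schwarz inequality, any rule $\hat\omega$ identifies the component with probability at most

$$
\frac1{2b}\sum_\omega(2b)^{1/4}P_{g_0}(\hat\omega=\omega)^{1/2}\le(2b)^{-1/4}\le2^{-1/4}.
$$

Apply this to the candidate nearest to the projection of $\bar G$ on the span of the group's Haar functions. It follows that the projection of $G-\bar G$ on that span has mean squared norm at least $(1-2^{-1/4})a^2/(2D)$. The spans of different groups are orthogonal, so $E\|G-\bar G\|_2^2\ge c\tau^2$.

By (14) and Jensen's inequality, $E\|G-\bar G\|_4^4\le C\tau^4$. Hölder's inequality gives

$$
E\|G-\bar G\|_1\ge\frac{(E\|G-\bar G\|_2^2)^{3/2}}{(E\|G-\bar G\|_4^4)^{1/2}}\ge c\tau\ge cu.
$$

Finally, Jensen's inequality shows that any estimator $\hat G$ satisfies $E\|\hat G-\bar G\|_1\le E\|\hat G-G\|_1$. Hence $2E\|\hat G-G\|_1\ge E\|G-\bar G\|_1\ge cu$. $\square$

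We can now state the main result.

**Theorem 2.** *There are constants $c,C$, depending only on $d,\gamma,L$, such that for every $n\ge1$ and every density $f$ satisfying* (11),

$$
c\Psi_n(f)\le R_n(\mathcal O(f))\le\sup_{g\in\mathcal O(f)}E_g\|\tilde f_n-g\|_1\le C\big(\Psi_n(f)+n^{-1/2}\big).
$$

*In particular, if $\mathcal F$ is closed under majorization and all its members satisfy* (11) *with the same $L$ and $\gamma$, then*

$$
\sup_{f\in\mathcal F}E\|\tilde f_n-f\|_1\le C\big(R_n(\mathcal F)+n^{-1/2}\big).
$$

**Proof.** Each $g\in\mathcal O(f)$ satisfies (11) and $\Psi_n(g)\le\Psi_n(f)$. The first assertion follows from Lemma 2, Theorem 1 and (1). For the second, note that $c\Psi_n(f)\le R_n(\mathcal O(f))\le R_n(\mathcal F)$ for every $f\in\mathcal F$. $\square$

Finding a minimax rate is thus reduced to maximizing $\Psi_n$. We carry this out for the Lipschitz classes. For $d=1$ let $\psi_n=n^{-\alpha/(2\alpha+1)}$. For $d\ge2$ let

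$$
\psi_n=n^{-\alpha/(2\alpha+1)}\times
\begin{cases}
(\log n)^{(d-1)/2}, & \alpha>1/p-1/2,\\
(\log n)^{(d-1)/2}(\log\log n)^{1-p/4}, & \alpha=1/p-1/2,\\
(\log n)^{(d-1)/(p(2\alpha+1))}(\log\log n)^{\alpha/(2\alpha+1)}, & \alpha<1/p-1/2.
\end{cases}
$$

**Theorem 3.** *Let $1\le p\le2$, $0<\alpha\le1$, $L>0$ and $\mathcal F=\mathrm{Lip}_d(\alpha,p,L)$. For all large $n$,*

$$
\sup_{f\in\mathcal F}E\|\tilde f_n-f\|_1\le C\psi_n.
$$

*If $\alpha<1/p$, then also $R_n(\mathcal F)\ge c\psi_n$. The constants depend only on $d,\alpha,p,L$.*

**Proof.** Choose $m$ with $2^m\le n^{1/(2\alpha+1)}<2^{m+1}$. Put $r=2^{-\alpha m}$ and $M=m^{d-1}$. Then $\sigma_s\asymp r2^{t/2}$ when $|s|=m+t$. For integers $t\ge1$ define

$$
a_t=\sqrt t\,2^{t/2},\qquad\pi_t=(2^{-\alpha t}/a_t)^p,
$$

so that $\log(e/\pi_t)\asymp t$. Let $q$ be the first $t\ge1$ with $\pi_t\le1/M$. Then $\pi_q\asymp1/M$, $q\asymp\log(2M)$, and $q\le m$ for large $n$. Put

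$$
W^2=M\sum_{t=1}^q\pi_ta_t^2=M\sum_{t=1}^qt^{1-p/2}\,2^{t(1-p(\alpha+1/2))}.
$$

The first and last terms show that $W\ge c\sqrt M$ and $W\ge ca_q$.

If $\alpha>1/p-1/2$, then $W\asymp\sqrt M$. If $\alpha=1/p-1/2$, then $W\asymp\sqrt M\,q^{1-p/4}$. If $\alpha<1/p-1/2$, the last term dominates, so $W\asymp a_q$, and

$$
a_q^{2\alpha+1}=q^\alpha\pi_q^{-1/p}\asymp q^\alpha M^{1/p}.
$$

In every case $rW\asymp\psi_n$.

*Upper bound.* Let $f\in\mathcal F$. We use (4) and Proposition 1(i). For every shape, $D_s^{-1}\sum_ky_{sk}^2\le2\sigma_s^2$. These bounds add up to at most $Cr^2M$ over $|s|\le m$.

Let $|s|=m+t$ with $1\le t\le q$. For $k>\pi_tD_s$ we have $y_{sk}\le Cra_t$. Splitting the sum at $\pi_tD_s$ gives

$$
\frac1{D_s}\sum_ky_{sk}^2\le\sigma_s^2\int_0^{\pi_t}\log(e/x)\,dx+(Cra_t)^{2-p}\|f_s\|_p^p\le Cr^2\pi_ta_t^2.
$$

For the remaining shapes,

$$
\sum_{|s|>m+q}\|f_s\|_p^p\le CMr^p2^{-\alpha pq}=CM\pi_q(ra_q)^p\le C(rW)^p.
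$$

By (2), the sum in (3) is at most $C(rW/u)^2+C(rW/u)^p$. Hence $\Psi_n(f)\le CrW$, and Theorem 1 and (1) give the upper bound.

*Lower bound.* For a small constant $\delta>0$ let

$$
f=1+\delta r\sum_{t=1}^qa_t\sum_{|s|=m+t}\ \sum_{1\le\nu\le\pi_tD_s}h_{s\nu}.
$$

Since $a_q\le\pi_q^{-1/p}\le CM$, we have $\|f-1\|_\infty\le CrM^2\to0$. So $f$ is a density for large $n$, and then also $\pi_tD_s\ge1$ for all shapes that occur. Moreover $\|f_s\|_p\le\delta2^{-\alpha|s|}$. By Propositions 1(ii) and 3, $\mathcal O(f)\subset\mathcal F$ if $\delta$ is small.

For small $\delta$ we also have $\delta ra_t\le\sigma_s\ell_{sk}$ whenever $k\le\pi_tD_s$. As $k\ell_{sk}$ increases in $k$, it follows that $Y_s(k)=A_s(k;f)$ for all $k$. Since $a_t\le CW$, the sum in (3) at $u=rW$ is at least

$$
cM\sum_{t\le q}\pi_t\,\varphi(\delta a_t/W)\ge c'>0.
$$

Convexity of $\varphi$ gives $\Psi_n(f)\ge\min(c',1)\,rW$. Now apply Lemma 2. $\square$

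### 4. Comparison with histograms and other estimators

Call an estimator *linear* if it has the form $\hat f(x)=n^{-1}\sum_iK(x,X_i)$ with a nonrandom kernel $K\in L_1(Q\times Q)$. The kernel may depend on $n$ and on the class. Histograms on a fixed partition, kernel estimators with a fixed bandwidth, and Engel's estimator are all linear.

**Theorem 4.** *Let $1\le p\le2$, $0<\alpha<1/p$, $L>0$ and $\mathcal F=\mathrm{Lip}_d(\alpha,p,L)$. As $n\to\infty$,*

$$
\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_1\asymp n^{-\alpha/(2\alpha+1)}(\log n)^{(d-1)(\alpha+1/p)/(2\alpha+1)}.
$$

*If $d\ge2$ and $p<2$, the ratio of this quantity to $\psi_n$ tends to infinity.*

**Proof.** Choose $m$ with $2^{m(2\alpha+1)}\asymp n(\log n)^{(d-1)(2/p-1)}$. Let $M\asymp m^{d-1}$ be the number of shapes with $|s|=m$. Both

$$
(M2^m/n)^{1/2}\qquad\text{and}\qquad M^{1/p}2^{-\alpha m} \tag{15}
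$$

have the asserted order. Put $K_s(x,y)=D_s\sum_\nu h_{s\nu}(x)h_{s\nu}(y)$.

*Upper bound.* Take $K=1+\sum_{|s|\le m}K_s$. Each empirical block is unbiased, with variance at most $\sigma_s^2f^*(x)$ at $x$. By Proposition 2 and Jensen's inequality, the risk is at most

$$
C\Big(\sum_{|s|\le m}\sigma_s^2\Big)^{1/2}\int\sqrt{f^*}+C\Big(\sum_{|s|>m}\|f_s\|_p^p\Big)^{1/p}.
$$

By (1) and Proposition 1(i), these terms are bounded by multiples of those in (15).

*Lower bound.* Let $\mathcal G$ consist of the densities $1+\sum_{|s|=m}g_s$ with $\|g_s\|_p\le\delta2^{-\alpha m}$. For small $\delta$ we have $\mathcal G\subset\mathcal F$. These densities are constant on dyadic cubes of side $2^{-m-1}$. By Jensen's inequality, averaging $K$ over those cubes in each argument does not increase the risk on $\mathcal G$.

Consider the maps that exchange, in one coordinate, the two halves of a dyadic interval of length at least $2^{-m}$. They generate a finite group of measure-preserving maps. This group permutes the Haar functions of each shape with $\max_is_i\le m$ transitively, up to sign, and it preserves $\mathcal G$. By convexity, averaging $K(\rho x,\rho y)$ over the elements $\rho$ of the group does not increase the maximal risk on $\mathcal G$.

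For any two distinct Haar products on this grid, the constant included, some generator changes the sign of one and fixes the other. Indeed, choose a coordinate in which their factors differ, and exchange the halves of the support of the factor of higher level (either factor if the levels agree). The averaged kernel thus has no off-diagonal Haar coefficients. We may therefore assume

$$
K=\kappa_0+\sum_s\kappa_sK_s,
$$

with a finite sum. Let $\mathcal A=\{s:|s|=m,\ \kappa_s\ge1/2\}$.

Suppose first that $|\mathcal A|\ge M/2$. Take $f=1$, fix $x$, and put

$$
Z_i=K(x,X_i)-\kappa_0,\qquad U_i=(n|\mathcal A|2^m)^{-1/2}\sum_{s\in\mathcal A}K_s(x,X_i).
$$

Then $EZ_i=0$, $EU_i^2=1/n$ and $EZ_iU_i\ge\frac12(|\mathcal A|2^m/n)^{1/2}$. For large $n$ we have $|U_i|\le1$. The Marcinkiewicz–Zygmund inequality for independent centred variables states that $E|\sum Z_i|\ge cE(\sum Z_i^2)^{1/2}$. By the Cauchy–Schwarz inequality, independence and Jensen's inequality,

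$$
E\Big(\sum_iZ_i^2\Big)^{1/2}\ge\sum_iE\frac{|Z_iU_i|}{(1+\sum_{k\ne i}U_k^2)^{1/2}}\ge\frac n{\sqrt2}E|Z_1U_1|.
$$

Since $E|\hat f(x)-1|\ge\frac12E|\hat f(x)-\kappa_0|$, the risk is at least $c(M2^m/n)^{1/2}$.

Suppose next that $|\mathcal A|<M/2$. For each $s\notin\mathcal A$ with $|s|=m$, independently choose $\lfloor2^m/M\rfloor$ of the $h_{s\nu}$ uniformly at random and give them random signs. Let $g_s$ be their sum multiplied by $a=\delta M^{1/p}2^{-\alpha m}$. For large $n$, $1+\sum g_s\in\mathcal G$.

The risk is at least the $L_1$ norm of the bias $\kappa_0-1+\sum(\kappa_s-1)g_s$. By symmetry of the signs, the mean of this norm is at least $E\|\sum(1-\kappa_s)g_s\|_1$. At each $x$, the events $g_s(x)\ne0$ are independent, with a common probability between $1/(2M)$ and $1/M$. Exactly one of them occurs with probability at least $1/(4e)$. The maximal risk is therefore at least $a/(8e)$.

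In both cases (15) gives the lower bound. The last assertion holds because, for $p<2$, the number $(\alpha+1/p)/(2\alpha+1)$ exceeds both $1/2$ and $1/(p(2\alpha+1))$. $\square$

We now relate these results to earlier work. Adaptation to $\alpha$ in one dimension is not new. Devroye and Lugosi (1996, 2001) select smoothing factors for the $L_1$ error, and Goldenshluger and Lepski (2011) obtain adaptation over anisotropic Nikol'skii classes by bandwidth selection. Those methods are measured against the best member of a family of linear estimators. Theorem 2 is measured against all estimators, including those that know the ordered sizes of the coefficients in every block. Wavelet thresholding for densities goes back to Donoho, Johnstone, Kerkyacharian and Picard (1996), and Sart (2021) gives minimax bounds for Besov classes.

For mixed smoothness, the closest statistical results known to us are those of Neumann (2000) and Akakpo (2017), who use tensor product wavelets under squared error. Cleanthous, Georgiadis and Porcu (2019) treat mixed Sobolev classes. A theory for squared error cannot give the upper bounds in the second and third cases of Theorem 3. For example, $\alpha x_1^{\alpha-1}$ belongs to $\mathrm{Lip}_d(\alpha,1,1)$ but is not square integrable if $\alpha\le1/2$. A change of behaviour at small mixed smoothness is known for entropy numbers; see Mayer and Ullrich (2021). We have not found Theorem 2, these two cases of Theorem 3, or Theorem 4 in the literature.

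Several ingredients are borrowed:

- Thresholds of order $\sqrt{\log(eD/k)}$ at rank $k$ come from model selection and false discovery rate methods for Gaussian means (Birgé and Massart, 2001; Abramovich, Benjamini, Donoho and Johnstone, 2006).
- Thresholds based on estimated variances are used by Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011).
- Sparse priors just below the detection level are used by Donoho and Johnstone (1994).
- Comparison with a statistician who knows the parameters up to order is the viewpoint of compound decision theory. See Zhang (2005) for wavelet coefficients under squared error, and Valiant and Valiant (2016) for discrete distributions.

The additional difficulties here are that the $L_1$ error is not a sum over coefficients and that the local noise level is unbounded. The functional (3) and the weighted majorization in Lemma 1 deal with these two points.

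### 5. Final remarks

(1) The estimator integrates to one but may be negative. Replacing it by $(\tilde f_n)_+/\int(\tilde f_n)_+$ gives a density with no larger error, because $\|g-f\|_1=2\int(g-f)_+$ whenever $\int g=1$.

(2) At $\alpha=p=1$, the case of bounded variation, Theorem 3 gives the upper bound $n^{-1/3}(\log n)^{(d-1)/2}$. We claim no matching lower bound there, since Proposition 1(ii) does not cover this endpoint. In regression under bounded Hardy–Krause variation, Fang, Guntuboyina and Sen (2021) obtain the logarithmic exponent $(2d-1)/6$ for the root mean squared error, which is smaller when $d\ge3$.

(3) The dimension is fixed throughout. Neither the constants nor the threshold factor $8$ have been optimized. The lower bound in Theorem 2 concerns the maximal risk over $\mathcal O(f)$; it does not assert that the risk at $f$ itself is as large as $\Psi_n(f)$.
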